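# Sharp Error Bounds for Gradient-Based Markov Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling makes least squares affordable on very large datasets. Gradient-based Markov subsampling (GMS), due to Gong, Xi and Xu, selects $m$ observations with small gradients at a pilot estimate. Its error was reported to be $\mathcal O(\sqrt{d\log(d/\delta)/m})$ once $m$ exceeds a multiple of $d^2\log(d/\delta)$ divided by a spectral gap. However, the selection depends on the noise, and we show that GMS can be inconsistent when the noise is skewed. Under regularity conditions and a balance condition that covers symmetric noise, we prove the rate $\sqrt{(d+\log(1/\delta))/m}$ with exact leading constants. The bound holds for $m\gtrsim d+\log(1/\delta)$, with no spectral gap assumption and no burn-in. A version for general pilots needs only $p>1$ noise moments. For independent noise and concentrated covariate norms, GMS retains half of the pilot error, whatever the noise law. With Gaussian noise its squared error is then $3/4$ of that of uniform subsampling, in agreement with the published simulations.

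## Introduction

When a regression dataset is too large to fit directly, a common remedy is to fit a small part of it. The part may be chosen uniformly, by leverage scores (Drineas et al. 2011), by gradients (Zhu 2016), or by influence functions (Ting and Brochu 2018). The last two rules favor large residuals, and hence outliers. GMS (Gong, Xi, and Xu 2020) instead favors small gradients through a Metropolis–Hastings acceptance rule. For sub-Gaussian noise, the main theorem of that paper states that, with probability $1-2\delta$,

$$\|\hat\beta-\beta^*\|\le\sigma\|\Sigma^{-1}\|^2\sqrt{\frac{8d\log(d/\delta)}{m}}\quad\text{if}\quad m\ge 8\alpha d^2\|\Sigma^{-1}\|^2\log\frac{d^2}{\delta}.\tag{1}$$

Here $m$ is the subsample size and $\alpha$ is of the order of the inverse spectral gap.

Better bounds are known for related procedures. Gong et al. (2021) remove the logarithm for a Huber variant under finite variance, and obtain a slower rate with fewer moments. They assume that the selected chain is stationary, has a spectral gap, and has conditionally centered errors. A gap also enters the bounds of Fan, Guo, and Jiang (2019). For least squares on mixing data, Ziemann et al. (2023) recover the limiting variance up to a constant factor, assuming four moments and a sample size that grows with the mixing time. Their target is the best linear predictor under the sampling law.

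These results do not control the bias caused by selecting on residuals. Such bias is classical in fixed dimension: least squares after a residual cut-off retains part of the initial error (He and Portnoy 1992; Johansen and Nielsen 2013). In this paper we determine both the bias and the fluctuation of GMS, at sample sizes linear in $d$. Compared with (1), we remove $\log d$, make the confidence term additive, reduce the sample size from $d^2\log d$ to $d$, drop the gap, and find the exact constants. We assume i.i.d. data, an independent pilot, regularity of the design and noise, and a balance condition. Some additional hypothesis is unavoidable, because (1) is false as stated.

Section 2 fixes notation, and Section 3 describes the algorithm. Section 4 proves the bounds and gives the counterexample. Section 5 compares the constants with published experiments, and Section 6 concludes.

## Notations and Preliminaries

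The dataset $\mathcal D$ consists of $n$ independent copies of $z=(x,y)$, where $y=x^\top\beta^*+\varepsilon$ and $x\in\mathbb R^d$. Let $\Sigma=\mathbb E xx^\top$ be invertible, and put

$$w=\Sigma^{-1/2}x,\qquad R=\|x\|/\sqrt{\operatorname{tr}\Sigma}.$$

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_q$ for $L^q$ norms under the data law, and $u$ for a unit vector. Fix $K\ge1$ and $\sigma>0$.

**Assumption 1 (Design)** *$\mathbb E\exp((u^\top w)^2/K^2)\le2$ for all $u$, and $\mathbb ER^{-2}\le K^2$.*

**Assumption 2 (Noise)** *Given $x$, the variable $\varepsilon/\sigma$ has a density that is at most $K$ everywhere and at least $1/K$ on $[-1/K,1/K]$. In addition, one of the following holds.*

- *Light tails: $\mathbb E[\exp(\varepsilon^2/\sigma^2)\mid x]\le2$. We then set $p=2$.*
- *Heavy tails: $\mathbb E[|\varepsilon|^p\mid x]\le\sigma^p$ for some $p>1$.*

**Assumption 3 (Balance)** *$\mathbb E[x\varepsilon\mid\|x\varepsilon\|]=0$.*

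Assumption 1 holds with an absolute $K$ for standard Gaussian covariates with $d\ge3$. By Jensen's inequality it implies $\mathbb E\exp(R^2/K^2)\le2$. Light tails imply the moment bound with $p=2$. Assumption 3 holds if $\varepsilon$ is symmetric given $x$. It also holds if $x$ is symmetric and independent of $\varepsilon$.

**Definition 1** *Let $\Gamma=R|\varepsilon|$, and let $\Gamma'$ be a copy of $\Gamma$ independent of $z$. Define*

$$\mathbb E_\star\phi=\frac{\mathbb E[\phi/(\Gamma\vee\Gamma')]}{\mathbb E[1/(\Gamma\vee\Gamma')]},$$

$$H=\mathbb E_\star ww^\top,\qquad B=\mathbb E_\star[ww^\top\mathbf 1\{\Gamma>\Gamma'\}],\qquad U=\mathbb E_\star[\varepsilon^2ww^\top],$$

$$A=H^{-1}B,\qquad V=H^{-1}UH^{-1},\qquad\Omega=V+A\,\mathbb E[\varepsilon^2ww^\top]A^\top.$$

For $\delta\in(0,1)$ and a matrix $S\succeq0$, put

$$\ell=\log\frac5\delta,\qquad\omega=\sqrt{\frac{d+\ell}m},\qquad\operatorname{rad}(S)=\frac{\sqrt{\operatorname{tr}S}+\sqrt{2\ell\|S\|}}{\sqrt m}.$$

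We use two standard net bounds (Vershynin 2018). The norm of a vector is at most twice its largest projection on a fixed set of at most $5^d$ unit vectors. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on a fixed set of at most $9^d$ unit vectors. We also use the Azuma and Bernstein inequalities for martingales, the martingale central limit theorem, and Burkholder's inequality in the form $\mathbb E|\sum_{t\le m}\xi_t|^p\le C_pm^{1\vee(p/2)}\max_t\mathbb E|\xi_t|^p$ for martingale differences (Hall and Heyde 1980).

## Gradient-Based Markov Subsampling

The procedure has three steps.

- **Pilot.** Take an estimate $\beta_0$ independent of $\mathcal D$. The default is least squares on $m$ observations set aside beforehand. Write $\Delta=\Sigma^{1/2}(\beta_0-\beta^*)$.
- **Gradients.** For each observation let $h=w^\top\Delta$, $r=y-x^\top\beta_0=\varepsilon-h$, and $G=R|r|$. Thus $G$ is proportional to the norm of the loss gradient at $\beta_0$.
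- **Selection.** Choose $z_1$ uniformly. To obtain $z_t$, draw unselected observations uniformly until one is accepted. A candidate with gradient size $G$ is accepted with probability $\min\{1,G_{t-1}/G\}$, and rejected candidates return to the pool. Stop at $T=m+t_0$, where $t_0\ge0$ is the burn-in.

The output $\hat\beta$ is least squares on the last $m$ selected observations, and $\hat\Delta=\Sigma^{1/2}(\hat\beta-\beta^*)$. A subscript $t$ refers to $z_t$, and $\sum_t$ runs over $t_0<t\le T$. We condition on the pilot unless stated otherwise.

**Remark 1** *Setting the pilot observations aside is our only change to Algorithm 1 of Gong, Xi, and Xu (2020). That algorithm advances only when the selected set grows, so its selections are distinct. They therefore do not form an exact Markov chain, and our analysis accounts for this.*

## Theoretical Assessment

Our main result is Theorem 1, which we prepare with five lemmas. We work in the regime

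$$\omega\le\gamma,\qquad m+t_0\le\gamma n,\qquad\|\Delta\|\le\gamma\sigma.\tag{2}$$

In the lemmas and proofs we rescale so that $\sigma=1$. Constants $c,C>0$ depend only on $K,p$. Constants $c',C'>0$ may also depend on auxiliary accuracy parameters, but not on $\gamma$. The number $\gamma$ is chosen last and is sufficiently small in terms of all these parameters. An event is *rare* if its probability is at most $C'9^de^{-c'm}$. Since $m\ge(d+\ell)/\gamma^2$, any fixed number of rare events have total probability at most $e^{-\ell}$.

Put $k(s,g)=(1+s)/(s\vee g)$, with $k(\infty,g)=1$ and $G_0=\infty$. Let $\mathcal L$ consist of the finite sums $\Lambda=\sum_j\tau_jk(s_j,\cdot)$ with $\tau_j\ge0$ and $\sum_j\tau_j\le108\gamma$. Then

$$\frac1{1+g}\le k(s,g)\le1+\frac1{s\vee g},\qquad0\le-g\Lambda'(g)\le\Lambda(g)\le108\gamma\Big(1+\frac1g\Big).\tag{3}$$

For $s\in(0,\infty]$ and $\Lambda\in\mathcal L$, define a law of one observation by

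$$\nu_{s,\Lambda}(\phi)=\frac{\mathbb E[\phi W(G)]}{Z_{s,\Lambda}},\qquad W(g)=k(s,g)e^{-\Lambda(g)},\qquad Z_{s,\Lambda}=\mathbb EW(G).$$

The first lemma uses exponential clocks, as in the theory of successive sampling (Gordon 1983).

**Lemma 1** *After modification on an event of probability at most $2e^{-m/2}$, the selected sequence is adapted to a filtration $(\mathcal F_t)$ such that the law of $z_t$ given $\mathcal F_{t-1}$ is $\nu_t=\nu_{G_{t-1},\Lambda_t}$. Here $\Lambda_t\in\mathcal L$ is $\mathcal F_{t-1}$-measurable.*

PROOF. Given the data and the past, step $t$ selects an unselected observation with probability proportional to $k(G_{t-1},G)$. Attach a conditionally independent exponential time $\tau_t$ whose rate is the sum of these weights. Put $\Lambda_t=\sum_{j\le t}\tau_jk(G_{j-1},\cdot)$.

Integrating out the unselected observations shows that $(z_j,\tau_j)_{j\le t}$ has density

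$$\frac{n!}{(n-t)!}\Big(\prod_{j\le t}k(G_{j-1},G_j)e^{-\Lambda_j(G_j)}\Big)\big(\mathbb Ee^{-\Lambda_t(G)}\big)^{n-t}$$

with respect to the product of the data laws and Lebesgue measures. The expectation is over $G$ only. Since $\Lambda_t$ does not involve $z_t$, the conditional law has the stated form for $\mathcal F_{t-1}=\sigma(z_1,\dots,z_{t-1},\tau_1,\dots,\tau_t)$.

Next, $\mathbb EG\le2$. By the Markov and Hoeffding inequalities, at least $n/2$ observations have $G\le8$, except with probability $e^{-n/8}$. As $T\le n/4$, every total rate is then at least $n/36$ by (3). A sum of $T$ independent standard exponentials exceeds $3T$ with probability at most $e^{-T/2}$. Hence $\sum_{j\le T}\tau_j\le108\gamma$, except with probability $2e^{-m/2}$. If the sum first exceeds $108\gamma$ at step $t$, draw $z_t,z_{t+1},\dots$ afresh using $\Lambda=0$. ∎

From now on we use the modified sequence. For $\theta\in[0,1]$ put $G^\theta=R|\varepsilon-\theta h|$. With $\Psi(g)=gW(g)$, define

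$$D_{s,\Lambda}=\frac1{Z_{s,\Lambda}}\int_0^1\mathbb E[ww^\top\Psi'(G^\theta)]\,d\theta,\qquad D_t=D_{G_{t-1},\Lambda_t}.$$

**Lemma 2** *Write $\nu,Z,D$ for $\nu_{s,\Lambda},Z_{s,\Lambda},D_{s,\Lambda}$. The following hold uniformly in $s$ and $\Lambda$.*

*(a) $Z\ge c$, $\nu(G^p)\le C$, and $\nu(\Phi)\le C\|\Phi\|_2$ for every function $\Phi\ge0$ of $x$.*

*(b) $\nu(G^{-1/2})\le\frac12s^{-1/2}+C$.*

*(c) $\|D\|\le C$. Under Assumption 3, $\nu(wr)=-D\Delta$.*

*(d) If $0<s_0\le1$ and $s\ge s_0$, then $|\nu(\phi)-\nu_{s,0}(\phi)|\le Cs_0^{-2}\sqrt\gamma\,\|\phi\|_2$ and $\|D-D_{s,0}\|\le Cs_0^{-2}\sqrt\gamma$.*

PROOF. Given $x$, each $G^\theta$ has density at most $2K/R$. Its unconditional density is thus at most $2K^2$. By Markov's inequality, the event $\{1/(2K)\le R\le2,\ |h|\le1/(2K)\}$ has probability at least $1/4$. So the density of $G^\theta$ is at least $1/(4K)$ on $(0,g_0]$, where $g_0=1/(4K^2)$.

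(a) We have $Z\ge c\int_0^{g_0}W$, and $\int_0^{g_0}W\ge c$ by (3). Also

$$\mathbb E[W(G)\mid x]\le\frac{2K}R\int_0^{g_0}W+1+\frac1{g_0}\le C(1+R^{-1})Z.$$

Cauchy–Schwarz gives the bound on $\nu(\Phi)$. Finally, $\nu(G^p)\le C\,\mathbb E(G^p+G^{p-1})\le C$.

(b) The upper density bound gives $\mathbb E[G^{-1/2}W(G)]\le C+Cs^{-1/2}$. On $[s\vee\gamma,g_0]$ we have $W(g)\ge c/g$, so $Z\ge c\log(g_0/(s\vee\gamma))$. This proves the claim when $s\vee\gamma$ is below a small constant $s_1$. For $s\ge s_1$, use $Z\ge c$.

(c) The function $\Psi$ is Lipschitz with $\Psi(0)=0$. Almost everywhere,

$$0\le\Psi'(g)=W(g)\big[\mathbf 1\{g<s\}-g\Lambda'(g)\big]\le k(s,g),\tag{4}$$

because $(1+\Lambda)e^{-\Lambda}\le1$. Splitting at $g=1$ gives

$$\mathbb E[\Psi'(G^\theta)\mid x]\le2K\Psi(1)/R+2\le C(1+R^{-1}),$$

so $\|D\|\le C$. For fixed $x$, the map $a\mapsto aW(R|a|)$ has derivative $\Psi'(R|a|)$. Therefore

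$$rW(G)=\varepsilon W(\Gamma)-h\int_0^1\Psi'(G^\theta)\,d\theta.$$

Multiply by $w$ and take expectations. The first term vanishes by Assumption 3.

(d) Here $k\le2/s_0$. By (3) and (4), both $|W-k|$ and $|\Psi'-k\mathbf 1\{g<s\}|$ are at most $2k\,(1\wedge\Lambda)$. The upper density bound gives $\|1\wedge\Lambda(G^\theta)\|_2\le C\sqrt\gamma$. Apply Cauchy–Schwarz to the numerators and denominators, and use $Z\ge c$. ∎

**Lemma 3** *(a) Let $(X,X')$ and $(Y,Y')$ each be a pair of independent positive variables with densities at most $C$. Suppose $\mathbb E|X-Y|+\mathbb E|X'-Y'|\le a\le1$. Then $\|1/(X\vee X')\|_{3/2}\le C$, and*

$$\Big\|\frac1{X\vee X'}-\frac1{Y\vee Y'}\Big\|_{6/5}+\Big\|\frac{\mathbf 1\{X<X'\}}{X\vee X'}-\frac{\mathbf 1\{Y<Y'\}}{Y\vee Y'}\Big\|_{6/5}\le Ca^{1/48}.$$

*(b) We have $cI\preceq H-B\preceq H\preceq CI$ and $U\preceq CI$. For $L\ge1$, $\mathbb E_\star[(u^\top w)^2\varepsilon^2\mathbf 1\{|\varepsilon|>L\}]\le CL^{1-p}$.*

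PROOF. (a) The first claim follows from $\mathbb P(X\vee X'\le g)\le Cg^2$. Consider the event that $|X-Y|+|X'-Y'|>a^{1/2}$, or $|Y-Y'|\le a^{1/2}$, or $X\wedge Y\le a^{1/8}$. Its probability is at most $Ca^{1/8}$. Outside it the indicators agree and the reciprocals differ by at most $a^{1/4}$. On it, use Hölder's inequality with $5/6=2/3+1/6$.

(b) The denominator in Definition 1 lies in $[1/2,C]$. Hölder's inequality and (a) give $H\preceq CI$. The bounds on $U$ and its tail follow from $\varepsilon^2/(\Gamma\vee\Gamma')\le|\varepsilon|/R$. For the lower bound, restrict to $\{\Gamma<g_0/2\le\Gamma'\le g_0\}$. Since $\mathbb P(\Gamma<g_0/2\mid x)\ge c/(1+R)$, Cauchy–Schwarz gives

$$u^\top(H-B)u\ge c\,\mathbb E\frac{(u^\top w)^2}{1+R}\ge\frac c{\mathbb E[(u^\top w)^2(1+R)]}\ge c.\qquad∎$$

The next lemma replaces the spectral gap assumption. It uses the invariant law of accepted Metropolis–Hastings moves (Douc and Robert 2011) and the Poisson equation method (Glynn and Ormoneit 2002).

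**Lemma 4** *Fix $\zeta>0$. Let $|\phi(z)|\le\Phi(x)$ with $\|\Phi\|_6\le1$. Each of the inequalities*

$$\Big|\frac1m\sum_t\nu_t(\phi)-\mathbb E_\star\phi\Big|\le\zeta,\qquad\Big|u^\top\Big(\frac1m\sum_tD_t-(H-B)\Big)u\Big|\le\zeta$$

*fails with probability at most $C'e^{-c'm}$.*

PROOF. Fix $s_0\in(0,1/3)$.

*Step 1: small gradients are seldom visited.* Let $\mathcal V(g)=1+\sqrt{s_0/g}$. Lemma 2(b) gives $\mathbb E\mathcal V(G_{t_0})\le C$ and

$$\nu_t(\mathcal V(G))\le\mathcal V(G_{t-1})\exp\big(C\sqrt{s_0}-\tfrac14\mathbf 1\{G_{t-1}\le s_0\}\big).$$

Iterating and using $\mathcal V\ge1$, we get $\mathbb E\exp(\frac14\sum_t\mathbf 1\{G_{t-1}\le s_0\})\le Ce^{C\sqrt{s_0}\,m}$. Hence, except with probability $C'e^{-c'm}$,

$$\sum_t\mathbf 1\{G_{t-1}\le s_0\}\le C\sqrt{s_0}\,m.\tag{5}$$

*Step 2: averages along the path.* Let $F$ be the data law of $G$, and let $G'$ be an independent copy. Let $Q(s,\cdot)$ be the law of $G$ under $\nu_{s,0}$. The probability measure $\pi(ds)\propto Z_{s,0}(1+s)^{-1}F(ds)$ satisfies

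$$\pi(ds)Q(s,dg)=\frac{F(ds)F(dg)}{(s\vee g)\,\mathbb E[1/(G\vee G')]}.$$

By symmetry $\pi$ is invariant. Since $G\vee G'\ge G^{1/4}G'^{3/4}$, we have $\int s^{-1/2}\pi(ds)\le C(\mathbb EG^{-3/4})^2\le C$. Thus $\pi((0,s_0])\le C\sqrt{s_0}$.

Put $\tilde Q(s,\cdot)=Q(s\vee s_0,\cdot)$. For $s\ge s_0$ we have $Z_{s,0}\le C\log(1/s_0)$. By (3), all rows of $\tilde Q$ therefore dominate a common measure of mass $c/\log(1/s_0)$. So $\tilde Q$ contracts oscillations by the factor $1-c/\log(1/s_0)$ and has an invariant law $\tilde\pi$. For measurable $\varphi$ with $|\varphi|\le C$, the function $f=\sum_{j\ge0}(\tilde Q^j\varphi-\tilde\pi\varphi)$ satisfies

$$f-\tilde Qf=\varphi-\tilde\pi\varphi,\qquad\sup|f|\le C\log(1/s_0).$$

Integrating against $\pi$ gives $|\pi\varphi-\tilde\pi\varphi|=|\pi(Qf-\tilde Qf)|\le C\sqrt{s_0}\log(1/s_0)$. Summing along the path gives

$$\sum_t(\varphi(G_{t-1})-\tilde\pi\varphi)=f(G_{t_0})-f(G_T)+\sum_t\big[f(G_t)-\nu_t(f(G))\big]+\sum_t\big[\nu_t(f(G))-\tilde Qf(G_{t-1})\big].$$

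Bound the first sum on the right by Azuma's inequality. Bound the second by (5) and Lemma 2(d). Except with probability $C'e^{-c'm}$,

$$\Big|\frac1m\sum_t\varphi(G_{t-1})-\pi\varphi\Big|\le C\log(1/s_0)\big(m^{-1}+\sqrt{s_0}+s_0^{-2}\sqrt\gamma\big).$$

*Step 3: the limits.* Take $\varphi(s)=\nu_{s,0}(\phi)$ or $\varphi(s)=u^\top D_{s,0}u$. Both are bounded by Lemma 2. By (5) and Lemma 2(d), replacing $\Lambda_t$ by $0$ changes the averages in the statement by at most $C(\sqrt{s_0}+s_0^{-2}\sqrt\gamma)$. The two values of $\pi\varphi$ are

$$\mathbb E\frac\phi{G\vee G'}\qquad\text{and}\qquad\int_0^1\mathbb E\frac{(u^\top w)^2\mathbf 1\{G^\theta<G'\}}{G^\theta\vee G'}\,d\theta,$$

each divided by $\mathbb E[1/(G\vee G')]$. Since $\mathbb E|G^\theta-\Gamma|\le\gamma$, Lemma 3(a) puts them within $C\gamma^{1/48}$ of $\mathbb E_\star\phi$ and $u^\top(H-B)u$. Choose $s_0$ small, and then $\gamma$. ∎

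The last lemma follows the variational method of Catoni and Giulini (2017), with a conditioned Gaussian as in Zhivotovskiy (2024).

**Lemma 5** *Let $S\succeq\zeta I$ with $\zeta>0$. Suppose a random vector $X$ and an event $\mathcal E$ satisfy $\mathbb E[e^{\lambda^\top X}\mathbf 1_{\mathcal E}]\le e^{\lambda^\top S\lambda/2}$ for $\|\lambda\|\le3\sqrt{(d+\ell)/\zeta}$. Then*

$$\mathbb P\big(\mathcal E\cap\{\|X\|>\sqrt{\operatorname{tr}S}+\sqrt{2\ell\|S\|}\}\big)\le2e^{-\ell}.$$

PROOF. Put $a=\sqrt{2\ell/\|S\|}$ and $b^2=a/\sqrt{\operatorname{tr}S}$. Let $\mathcal I$ be the integral of $e^{\lambda^\top X-\lambda^\top S\lambda/2}$ against $\mathcal N(0,b^2I)$ over the stated ball. Markov's inequality gives $\mathbb P(\mathcal E,\ \mathcal I>e^\ell/2)\le2e^{-\ell}$.

Let $\xi$ be standard Gaussian conditioned on $\|\xi\|^2\le2d$, an event of probability at least $1/2$. Then $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top\preceq I$. The law of $au+b\xi$ is supported in the ball. Its relative entropy with respect to $\mathcal N(0,b^2I)$ is at most $a^2/(2b^2)+\log2$. By Jensen's inequality, for every $u$,

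$$\log\mathcal I\ge a\,u^\top X-\frac{a^2\|S\|+b^2\operatorname{tr}S}2-\frac{a^2}{2b^2}-\log2.$$

Insert $\log\mathcal I\le\ell-\log2$, divide by $a$, and maximize over $u$. ∎

**Theorem 1** *Let Assumptions 1–3 hold and let $\eta>0$. There are $\gamma,C_\eta>0$, depending only on $K,p,\eta$, such that (i) and (ii) hold for all $\delta\in(0,1)$ and $t_0\ge0$ with*

$$m\ge\gamma^{-2}\big(d+\log(5/\delta)\big),\qquad n\ge\gamma^{-1}(m+t_0).$$

*(i) For every pilot with $\|\Delta\|\le\gamma\sigma$,*

$$\|\hat\Delta-A\Delta\|\le\operatorname{rad}(V)+\eta(\sigma\omega+\|\Delta\|).$$

*This has probability at least $1-\delta$ under light tails, and at least $1-\delta-C_\eta\omega^{p-1}$ under heavy tails.*

*(ii) Under light tails and with the default pilot, with probability at least $1-\delta$ over the pilot, the data and the selection,*

$$\|\Sigma^{1/2}(\hat\beta-\beta^*)\|\le\frac{\sqrt{\operatorname{tr}\Omega}+\sqrt{2\|\Omega\|\log(5/\delta)}}{\sqrt m}+\eta\sigma\sqrt{\frac{d+\log(5/\delta)}m}.\tag{6}$$

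*(iii) In the setting of (ii), fix the data law and let $m\to\infty$ with $(m+t_0)/n\to0$. Then $\sqrt m\,\hat\Delta\Rightarrow\mathcal N(0,\Omega)$.*

PROOF. Fix a small $\zeta>0$ and a large $L\ge1$, and put $\kappa=L^{(1-p)/2}$.

*Step 1: linearization.* Let

$$\hat H=\frac1m\sum_tw_tw_t^\top,\qquad\bar D=\frac1m\sum_tD_t,\qquad N=\sum_t\big(w_tr_t-\nu_t(wr)\big).$$

By Lemma 2(a), $\nu_t(\exp((u^\top w)^2/2K^2))\le C$. Bernstein's inequality therefore applies to the martingale differences $(u^\top w_t)^2-\nu_t((u^\top w)^2)$. Together with Lemma 4 and a net, this shows that outside a rare event

$$\|\hat H-H\|\le\zeta,\qquad\|\bar D-(H-B)\|\le\zeta.\tag{7}$$

The normal equations and Lemma 2(c) give $\hat\Delta=\Delta+\hat H^{-1}(N/m-\bar D\Delta)$. By Lemma 3(b),

$$\|\hat\Delta-A\Delta-H^{-1}N/m\|\le C\zeta(\|\Delta\|+\|N\|/m).\tag{8}$$

Put $\mu=\omega/\kappa$. Let $M=\infty$ under light tails and $M=1/\mu$ under heavy tails, so that $M\ge L$ for small $\gamma$. Split $wr$ according to $|r|\le L$, $L<|r|\le M$ and $|r|>M$. Centering each part under $\nu_t$ gives $N=N_1+N_2+N_3$.

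*Step 2: the leading term.* Let $U_t=\nu_t((\varepsilon^2\wedge L^2)ww^\top)$ and $\mathcal E=\{m^{-1}\sum_tU_t\preceq U+\zeta I\}$. By Lemma 4 and a net, $\mathcal E^c$ is rare.

For $\|\lambda\|\le1/L$ put $Y=\lambda^\top wr\mathbf 1\{|r|\le L\}$. We have $r^2\wedge L^2\le\varepsilon^2\wedge L^2+2L|h|$. Hence, by Lemma 2(a),

$$\log\nu_t(e^{Y-\nu_tY})\le\tfrac12\nu_t(Y^2)+\nu_t(|Y|^3e^{|Y|})\le\tfrac12\lambda^\top U_t\lambda+CL\gamma\|\lambda\|^2+CL^3\|\lambda\|^3.$$

The associated exponential supermartingale gives

$$\mathbb E[e^{\lambda^\top N_1}\mathbf 1_{\mathcal E}]\le\exp\big(\tfrac m2\lambda^\top(U+2\zeta I)\lambda\big)\quad\text{for }\|\lambda\|\le c\zeta/L^3.\tag{9}$$

Apply Lemma 5 to $H^{-1}N_1/\sqrt m$ with $S=V+C\zeta I$. Its range condition follows from $C\omega/\sqrt\zeta\le c\zeta/L^3$, which holds for small $\gamma$. Outside $\mathcal E^c$ and an event of probability $2e^{-\ell}$,

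$$\|H^{-1}N_1\|/m\le\operatorname{rad}(V)+C\sqrt\zeta\,\omega.\tag{10}$$

*Step 3: the remainder under light tails.* Let $Y=u^\top wr\mathbf 1\{L<|r|\le M\}$. On $\{|r|\ge1\}$ we have $W(G)\le1+1/R$. Both $r$ and $u^\top w$ are sub-Gaussian, and $r^2\le|r|^3/L$ when $|r|>L$. As $\mu$ is small, Cauchy–Schwarz gives

$$\nu_t(Y^2e^{\mu|Y|})\le C\kappa^2a_t\tag{11}$$

with $a_t=1$. Consequently $\log\nu_t(e^{\mu(Y-\nu_tY)})\le C\mu^2\kappa^2a_t$. The exponential supermartingale and a net give, except with probability $e^{-\ell}$,

$$\|N_2\|\le C\mu\kappa^2\sum_ta_t+C(d+\ell)/\mu.\tag{12}$$

The right side is at most $C\kappa m\omega$.

*Step 4: the remainder under heavy tails.* If $t_0=0$, first remove the term $t=1$ from $N_2$ and $N_3$. The removed vector has $p$-th moment at most $Cd^{p/2}$. Its norm thus exceeds $\kappa m\omega$ with probability at most $C'm^{-p/2}\le C'\omega^{p-1}$.

For $t\ge2$ put $a_t=1+G_{t-1}$. Then $W(G)\le a_t/(R|r|)$. Since $\mu M=1$,

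$$\nu_t(Y^2e^{\mu|Y|})\le Ca_tL^{1-p}\,\mathbb E\big[R^{-1}(u^\top w)^2e^{|u^\top w|}|r|^p\big]\le C\kappa^2a_t.$$

The last step uses $\mathbb E[|r|^p\mid x]\le C(1+|h|^p)$. So (11) and (12) hold again. By Lemma 2(a) and Burkholder's inequality, $\sum_ta_t\le Cm$ except with probability $Cm^{-(p-1)/2}\le C\omega^{p-1}$.

The same bound on $W$ and the orthogonality of martingale differences give

$$\mathbb E\|N_3\|^2\le CdM^{1-p}\sum_t\mathbb Ea_t\le CmdM^{1-p}.$$

Hence $\|N_3\|\le\kappa m\omega$ except with probability $C'\omega^{p-1}$.

In both tail cases, (8) and (10) now yield

$$\|\hat\Delta-A\Delta\|\le\operatorname{rad}(V)+C(\sqrt\zeta+\kappa)(\omega+\|\Delta\|).$$

The failure probability is at most $4e^{-\ell}$, plus $C'\omega^{p-1}$ under heavy tails. Choosing $\zeta$ and $L$, and then $\gamma$, proves (i).

*Step 5: the default pilot.* Let $N_0$ be the sum of $w\varepsilon$ over the pilot sample. Its summands are centered by Assumption 3 and have sub-exponential projections. Thus

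$$\log\mathbb Ee^{\lambda^\top N_0}\le\tfrac m2\lambda^\top\big(\mathbb E[\varepsilon^2ww^\top]+\zeta I\big)\lambda\quad\text{for }\|\lambda\|\le c\zeta.\tag{13}$$

A net gives $\|N_0\|\le Cm\omega$ except with probability $e^{-\ell}$. The whitened pilot Gram matrix is within $\zeta$ of $I$ outside a rare event. Therefore $\|\Delta-N_0/m\|\le C\zeta\omega$ and $\|\Delta\|\le C\omega$. After reducing the permitted value of $\omega$ by a constant factor, the pilot satisfies (2).

Inequality (9) holds conditionally on every pilot satisfying (2). Add that requirement to $\mathcal E$ and combine (9) with (13). Lemma 5 then applies to $(AN_0+H^{-1}N_1)/\sqrt m$ with $S=\Omega+C\zeta I$. Using this in place of (10) proves (ii), with failure probability at most $5e^{-\ell}=\delta$.

*Step 6: the limit law.* Let $\gamma\to0$ slowly enough that (2) holds with probability tending to one. By (8) and Step 5,

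$$\sqrt m\,\hat\Delta=(AN_0+H^{-1}N)/\sqrt m+o_{\mathbb P}(1).$$

Listing the pilot terms first makes the numerator a martingale. Its increments have bounded conditional fourth moments, by Lemma 2(a) and the bound on $W$ in Step 3. Also $\nu_t(wr)=\mathcal O(\|\Delta\|)$, and

$$|r^2-\varepsilon^2\wedge L^2|\le2L|h|+r^2\mathbf 1\{|r|>L\}.$$

Use Lemma 4 and (11), and then let $L\to\infty$. The average conditional covariance of the increments of $N$ tends to $U$ in probability. The martingale central limit theorem gives (iii). ∎

**Remark 2** *Lemma 3 gives $\|\Omega\|\le C\sigma^2$ under light tails. So (6) implies*

$$\|\hat\beta-\beta^*\|\le C\sigma\|\Sigma^{-1}\|^{1/2}\sqrt{(d+\log(5/\delta))/m}.$$

*By (iii), neither leading coefficient in (6) can be lowered in general. Indeed, the norm of $\mathcal N(0,\Omega)$ concentrates at $\sqrt{\operatorname{tr}\Omega}$ when $\operatorname{tr}\Omega\gg\|\Omega\|$, and its $(1-\delta)$-quantile is asymptotic to $\sqrt{2\|\Omega\|\log(1/\delta)}$ as $\delta\to0$.*

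The constants are explicit when $R$ concentrates. For example, $\mathbb E|R-1|=\mathcal O(d^{-1/2})$ for i.i.d. centered sub-Gaussian coordinates.

**Corollary 1** *Suppose also that $\varepsilon$ is independent of $x$ and $\mathbb E|R-1|\le\gamma$. With $\varepsilon'$ an independent copy of $\varepsilon$, put*

$$v=\frac{\mathbb E[\varepsilon^2/(|\varepsilon|\vee|\varepsilon'|)]}{\mathbb E[1/(|\varepsilon|\vee|\varepsilon'|)]}.$$

*For sufficiently small $\gamma=\gamma(K,p,\eta)$, parts (i) and (ii) hold with $A$, $V$ and $\Omega$ replaced by*

$$\tfrac12I,\qquad vI,\qquad\big(v+\tfrac14\mathbb E\varepsilon^2\big)I.$$

*The last coefficient equals $\frac34\mathbb E\varepsilon^2$ for centered Gaussian noise. It is at most $\frac{11}{12}\mathbb E\varepsilon^2$ for symmetric unimodal noise, with equality for uniform noise.*

PROOF. Apply Lemma 3(a) to $(\Gamma,\Gamma')$ and $(|\varepsilon|,|\varepsilon'|)$. Independence and exchangeability give $\|H-I\|+\|B-I/2\|\le C\gamma^{1/48}$. Truncation and Lemma 3(b) give $\|U-vI\|\le CL^2\gamma^{1/48}+CL^{1-p}$. These errors can be absorbed into $\eta$.

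For Gaussian noise, let $\varrho$ be the length of $(\varepsilon,\varepsilon')$, which is independent of its direction. Then $v=\mathbb E\varrho/(2\mathbb E\varrho^{-1})=\mathbb E\varepsilon^2/2$.

For symmetric unimodal noise, let $X=|\varepsilon|\vee|\varepsilon'|$ and $b^2=\mathbb E\varepsilon^2$. Given $X$, the smaller absolute value has a nonincreasing density on $[0,X]$, so its second moment is at most $X^2/3$. The numerator of $v$ is thus at most $\frac23\mathbb EX$.

The quantile function of $|\varepsilon|$ is convex and vanishes at $0$. It therefore equals $aq(a)$ with $q$ nondecreasing on $(0,1)$. Chebyshev's association inequality gives $\int q^2\le3\int a^2q^2=3b^2$. By Cauchy–Schwarz and Jensen,

$$\mathbb EX=\int_0^12a^2q\,da\le\frac{2b}{\sqrt3},\qquad\mathbb EX^{-1}=\int_0^1\frac2q\,da\ge\frac2{\sqrt3\,b}.$$

Hence $v\le2b^2/3$. Every step is an equality for uniform noise. ∎

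**Corollary 2** *Under Assumptions 1–3 there are $\rho<1$ and $\gamma>0$, depending only on $K,p$, with the following property. Assume (2), and run GMS $J$ times on independent pools, using each output as the next pilot. With probability at least $1-J(\delta+C\omega^{p-1})$, the final error satisfies*

$$\|\hat\Delta\|\le C(\rho^J\|\Delta\|+\sigma\omega).$$

PROOF. Let $\|a\|_H=\|H^{1/2}a\|$. By Lemma 3(b), this norm is equivalent to the Euclidean norm and $\|Aa\|_H\le(1-c)\|a\|_H$. With $\eta$ small, Theorem 1(i) gives $\|\hat\Delta\|_H\le(1-c/2)\|\Delta\|_H+C\omega$ in each round. After reducing $\gamma$, induction keeps every pilot in the range of the theorem. A union bound finishes the proof. ∎

Thus repeated GMS reaches the rate $\sqrt{d/m}$ even when the noise variance is infinite. We finally show that the balance condition cannot be dropped.

**Proposition 1** *Fix the data law. Let $m\to\infty$ with $(m+t_0)/n\to0$, and let the pilot be consistent.*

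*(a) Under Assumptions 1 and 2, $\hat\Delta\to H^{-1}\mathbb E_\star[w\varepsilon]$ in probability.*

*(b) Let $d=1$. Let $x$ and $\varepsilon$ be independent, each equal to $1$ with probability $1/4$ and to $-1/3$ otherwise. Then $\hat\beta-\beta^*\to9/101$ in probability. This remains true if repeated selections are allowed or the pilot observations stay in the pool.*

PROOF. (a) We have $\hat\Delta=\hat H^{-1}m^{-1}\sum_tw_t\varepsilon_t$, and (7) does not use Assumption 3. Lemma 4 and Chebyshev's inequality for martingales handle the terms with $|\varepsilon_t|\le L$. For the rest, use $|\varepsilon|^p\le C(1+|h|^p+|r|^p\mathbf 1\{|r|\ge1\})$, Lemma 2(a), and $W(G)\le1+1/R$ on $\{|r|\ge1\}$. These give

$$\nu_t(\|w\||\varepsilon|\mathbf 1\{|\varepsilon|>L\})\le C\sqrt d\,L^{1-p}.$$

Let $L\to\infty$.

(b) Order the four types $(x,\varepsilon)$ as $(1,1)$, $(1,-\frac13)$, $(-\frac13,1)$, $(-\frac13,-\frac13)$. Their probabilities are $(q_i)=(1,3,3,9)/16$, and their limiting gradient sizes are $(g_i)=(1,\frac13,\frac13,\frac19)$.

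In every version of the algorithm, the conditional transition probabilities between types converge, uniformly in $t$, to $P_{ij}\propto q_j/(g_i\vee g_j)$. By Chebyshev's inequality for martingales, the selected type frequencies satisfy $\hat q=\hat qP+o_{\mathbb P}(1)$. Since $P$ is positive, they converge to its unique invariant law. That law is proportional to $q_i\sum_jq_j/(g_i\vee g_j)$, that is, to $(8,69,69,450)$. Therefore

$$\hat\beta-\beta^*\to\frac{8-23-23+50}{8+69+69/9+50}=\frac9{101}.\qquad∎$$

**Remark 3** *In (b), both variables are centered and bounded, and the default pilot is consistent. With repeats allowed, the selections form a Markov chain on $\mathcal D$. With probability tending to one, all its transition probabilities are at least $1/(10n)$, so its gap is at least $1/10$. This contradicts (1), whose proof treats the selected errors as centered.*

*The failure persists under Assumptions 1 and 2. Replace $\varepsilon$ by $0$ with a small probability $a$, and add an independent uniform variable on $[-a,a]$. The integrand $x\varepsilon/(|x\varepsilon|\vee|x'\varepsilon'|)$ is bounded and continuous wherever its denominator is positive, so the limit in (a) is positive for small $a$.*

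**Remark 4** *If $\varepsilon$ is independent of $x$, replacing disjoint pairs of observations by their differences makes the noise symmetric. Theorem 1 then applies whenever the differenced data satisfy Assumptions 1 and 2. This recovers slopes under skewed noise, but not an intercept.*

## Comparison with Published Experiments

We ran no new simulations. Tables 1 and 2 of Gong, Xi, and Xu (2020) report mean errors for $n=10^6$, $d=500$ and two Gaussian mixture designs, M1 and M2. The table below divides their GMS errors by their uniform subsampling errors.

| Noise | Leading-order prediction | $m=5000$ (M1, M2) | $m=10000$ (M1, M2) |
|---|---|---|---|
| Gaussian | $\sqrt{3/4}=0.866$ | 0.875, 0.862 | 0.879, 0.870 |
| Uniform | $\sqrt{11/12}=0.957$ | 0.960, 0.969 | 0.956, 0.977 |
| Student $t(2)$ | $1/2$ | 0.531, 0.557 | 0.566, 0.589 |

The predictions come from Corollary 1 and have no fitted parameters. For $t(2)$ noise, $v$ is finite while the variance is infinite, so the halved pilot error eventually dominates. We omit their setting $m=2d$, which is far from the regime (2).

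The benchmark here is one uniform sample of size $m$. A uniform sample of size $2m$ would have squared-error ratio $1/2$, so under Gaussian noise the gain does not repay the cost of the pilot.

## Conclusion

For balanced noise, GMS attains the rate $\sqrt{(d+\log(1/\delta))/m}$ with exact leading constants at sample sizes linear in $d$, without a spectral gap assumption or burn-in. For skewed noise it can be inconsistent. Our analysis needs a pilot of small constant error, and we have not optimized the threshold $\gamma$. Convergence from arbitrary pilots and reuse of the pilot observations remain open.
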